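# Output feedback finite-time stabilization of a 1-D wave equation with an unknown nonlinear boundary law and matched disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Weiss used the two end displacements to stabilize exponentially a string with a known linear negative spring or damper at one end and an unknown disturbance at the controlled end. We show that the same two signals suffice when the force at the uncontrolled end is an unknown nonlinear function of displacement and velocity. Moreover, the string is brought to rest in finite time. The unknown law must be time-invariant, vanish at rest, and satisfy Lipschitz, nondegeneracy and growth conditions. The controller need not know the constants in these conditions; if it does, the settling time is at most 9. As in the earlier design, the measurements are exact and the disturbance is cancelled through an implicit loop. We also prove that no deterministic controller has a common settling time for all Lipschitz laws, and that time invariance cannot be dropped.

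## 1. Introduction

The subject of this paper is the system

$$
\begin{cases}
w_{tt}(x,t)=w_{xx}(x,t), & 0<x<1,\ t>0,\\
w_x(0,t)=-g\big(w(0,t),w_t(0,t)\big),\\
w_x(1,t)=u(t)+f\big(w(\cdot,t),w_t(\cdot,t)\big)+d(t),\\
w(x,0)=w_0(x),\quad w_t(x,0)=w_1(x),\\
y(t)=w(0,t),\quad \eta(t)=w(1,t).
\end{cases}\tag{1.1}
$$

The control is $u$, and only the displacements $y$ and $\eta$ are measured. The state $X(t)=(w(\cdot,t),w_t(\cdot,t))$ lies in the real space $\mathbb H=H^1(0,1)\times L^2(0,1)$, with

$$\|(\phi,\psi)\|^2=\phi(0)^2+\int_0^1(\phi'^2+\psi^2)\,dx .$$

The continuous map $f:\mathbb H\to\mathbb R$ and the signal $d\in L^2_{\rm loc}[0,\infty)$ are unknown. They form the total disturbance $F(t)=f(X(t))+d(t)$. The boundary law $g:\mathbb R^2\to\mathbb R$ is also unknown, and no parametrization of it is given. We look for a controller that makes $X$ vanish after a finite time.

Our assumptions on $g$ are expressed through

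$$k(s,v)=v-g(s,v).$$

For $L\ge1$ and $m\ge0$ put $\ell(r)=L(1+r)^m$. Let $\mathcal K_{L,m}$ be the set of functions $k:\mathbb R^2\to\mathbb R$ such that $k(0,0)=0$ and:

- **(K1)** $L^{-1}|v-v'|\le |k(s,v)-k(s,v')|\le L|v-v'|$;
- **(K2)** $|k(s,v)-k(s',v)|\le \ell(r)|s-s'|$ whenever $|s|,|s'|\le r$;
- **(K3)** $k(s,v)=0$ implies $sv\le Ls^2$.

These sets increase with $L$ and $m$. We call $g$ *admissible* if $k$ belongs to one of them. Condition (K1) excludes the ill-posed damper $g=v$, and (K3) prevents blow-up. The following laws are admissible:

- $g=q_0s+q_1v$ with $q_1\ne1$ (here $m=0$);
- every globally Lipschitz $g$ with $g(0,0)=0$ and either $\operatorname{ess\,sup}\partial_vg<1$ or $\operatorname{ess\,inf}\partial_vg>1$ (again $m=0$);
- the Duffing laws $g=q_0s-q_2s^3+q_1v$ with $q_2\ge0$ and $q_1<1$ (here $m=2$).

For $g=qs$ and $F=0$, output feedback stabilization goes back to Krstic, Guo, Balogh and Smyshlyaev [8]. The closest work to ours is by Zhou and Weiss [14, 15]. They treated the negative spring $g=qs$ and the negative damper $g=qv$, $q\neq1$, in the presence of $F$. Using Han's active disturbance rejection strategy [4] and an estimator related to that of Feng and Guo [3], they obtained exponential decay of $X$ with bounded internal signals. Each of the two plants has its own controller, which uses the value of $q$.

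Later developments include an unknown input observer by Mei and Zhou [12], an extension to ODE–wave cascades by Mei and Tang [11], and the theory of Humaloja and Paunonen [5] for abstract boundary control systems. In these papers the uncertainty enters together with the control, and the rest of the plant is linear and known. Liu and Wang [9] used sliding mode control for a van der Pol boundary condition with bounded matched disturbance. That particular law is cubic in the velocity and lies outside our class.

Uncertainty at the uncontrolled end has been studied by parameter adaptation. Krstic [7] and Bresch-Pietri and Krstic [2] allow an unknown anti-damping coefficient. Finite-time identification of finitely many parameters was used in PDE control by Karafyllis, Krstic and Chrysafi [6]. We know of no earlier stabilization result for (1.1) in which the possibly destabilizing function $g$ is itself unknown.

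Our main result, Theorem 4.1, gives one controller for all admissible $g$. The settling time is bounded independently of the initial state, $f$ and $d$. The theorem covers both plants of [14, 15], without knowledge of $q$ or of which plant is present.

There are two difficulties. First, the two displacements determine the travelling waves only up to an unknown 2-periodic function, which must be separated from $g$. Second, the control needs one time unit to reach $x=0$, and meanwhile $y$ may enter a region where $g$ has not been observed. In discrete time, a delay of this kind makes stabilization impossible for large Lipschitz constants, as Xie and Guo showed [13]. We overcome both difficulties by sweeping the uncontrolled end rapidly through a large interval. The data from one sweep determine $g$ on a strip that contains the subsequent motion.

We borrow the estimation and cancellation loop from [3, 14], prediction along characteristics from work such as [1], and the successive trial of candidate designs from universal adaptive control [10]. The resulting controller is nonlinear and uses a clock and a finite window of past measurements. It assumes exact measurements and computation, and we make no claim of robustness to noise.

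Section 2 introduces the disturbance estimator and reduces the plant to a scalar equation. Section 3 constructs the identifier and the controller. The main theorem is proved in Section 4. Section 5 treats uniform settling times and time-dependent laws.

## 2. Disturbance estimator design

The solutions of the wave equation with $X\in C([0,\infty);\mathbb H)$ are exactly the functions

$$
w(x,t)=y(t)+\frac12\int_t^{t+x}A(\theta)\,d\theta-\frac12\int_{t-x}^tB(\theta)\,d\theta,
\qquad 2\dot y=A+B,\tag{2.1}
$$

where $A\in L^2_{\rm loc}[0,\infty)$ and $B\in L^2_{\rm loc}[-1,\infty)$. We have $w_t+w_x=A(t+x)$ and $w_t-w_x=B(t-x)$. These formulas define the boundary traces, and boundary conditions are understood almost everywhere.

The initial state prescribes $y(0)$, $A|_{(0,1)}$ and $B|_{(-1,0)}$. Moreover,

$$
\|X(t)\|^2=y(t)^2+\frac12\int_t^{t+1}A^2+\frac12\int_{t-1}^tB^2,
\qquad 2\dot\eta(t)=A(t+1)+B(t-1).\tag{2.2}
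$$

The two boundary conditions in (1.1) become

$$
k(y,\dot y)=A,\qquad \dot\eta=u+D,\qquad\text{where } D(t)=F(t)+B(t-1).\tag{2.3}
$$

We begin with the first of these equations.

**Lemma 2.1.** *Let $k\in\mathcal K_{L,m}$. Then $k(s,\cdot)$ has an inverse $h(s,\cdot):\mathbb R\to\mathbb R$, and*

$$
|h(s,\alpha)-h(s',\alpha')|\le L\ell(r)|s-s'|+L|\alpha-\alpha'|\qquad(|s|,|s'|\le r).\tag{2.4}
$$

*There is $\varepsilon\in\{1,-1\}$ such that*

$$\varepsilon\,h(0,\alpha)/\alpha\ge 1/L\qquad(\alpha\ne0).\tag{2.5}$$

*For every $A\in L^2_{\rm loc}[t_0,\infty)$ and every value $y(t_0)$, the equation $k(y,\dot y)=A$ has a unique solution $y\in H^1_{\rm loc}[t_0,\infty)$. It satisfies*

$$
|y(t)|\le e^{L(t-t_0)}\Big(|y(t_0)|+L\int_{t_0}^t|A|\Big),
\qquad |\dot y|\le L\ell(|y|)|y|+L|A|.\tag{2.6}
$$

**Proof.** By (K1), $k(s,\cdot)$ is a monotone bijection of $\mathbb R$. If $v=h(s,\alpha)$ and $v'=h(s',\alpha')$, then

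$$L^{-1}|v-v'|\le|k(s,v)-k(s,v')|\le|\alpha-\alpha'|+\ell(r)|s-s'|,$$

which is (2.4). Inequality (2.5) holds because $k(0,\cdot)$ is monotone, is $L$-Lipschitz and vanishes at $0$.

By (2.4), the Carathéodory equation $\dot y=h(y,A)$ has a unique local solution. Since $h(0,0)=0$, the second bound in (2.6) holds. From (K3) and (2.4) we get $s\,h(s,\alpha)\le L|s|(|s|+|\alpha|)$. Hence $\frac{d}{dt}|y|\le L|y|+L|A|$ almost everywhere. Gronwall's inequality gives the first bound in (2.6) and global existence. $\square$

Since $g$ is unknown, so is the reflected wave $B$. We therefore estimate $D$ instead of $F$, using

$$
\dot\zeta=u-z,\qquad z=\zeta-\eta,\qquad \widehat D=-\dot z-z,\qquad \zeta(0)=\zeta_0\in\mathbb R.\tag{2.7}
$$

The control law is

$$
u=\rho-\widehat D,\qquad
\rho(t)=\begin{cases}0,&0<t<1,\\ \dot y(t-1)+\tfrac12a(t+1),&t>1.\end{cases}\tag{2.8}
$$

The signal $a$ will be designed in Section 3. We call a rule for $a$ *causal* if, for every integer $j\ge2$, it determines $a|_{(j,j+1)}\in L^2(j,j+1)$ from $y|_{[0,j-1]}$. In that case $\rho(t)$ depends only on past measurements.

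**Remark 2.1.** System (2.7) is a scalar analogue of the estimator in [14]: it passes the disturbance through a stable system and then inverts that system. It shares two features with that design.

First, the measured displacements are differentiated inside the controller. In [14] this is done by the traces denoted there by $z_x(1,t)$, $W_x(1,t)$ and $Y_x(1,t)$.

Second, the estimate depends instantaneously on $u$, as it does in [5, 14, 15]. Thus (2.8) is an implicit equation, which determines $u$ only after connection to the plant. The next lemma shows that this connection has a unique solution.

**Lemma 2.2.** *Let $g$ be admissible, $f$ continuous and $d\in L^2_{\rm loc}[0,\infty)$, and let $a$ be given by a causal rule. For all $X(0)\in\mathbb H$ and $\zeta_0\in\mathbb R$, the system (1.1), (2.7), (2.8) has a unique solution with $X\in C([0,\infty);\mathbb H)$, $\zeta\in H^1_{\rm loc}$ and $u\in L^2_{\rm loc}$. It satisfies $\widehat D=D$ and*

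$$
A(t)=-B(t-2)\quad(1<t<2),\qquad A(t)=A(t-2)+a(t)\quad(t>2).\tag{2.9}
$$

*The trajectory $X$ does not depend on $f$, $d$ or $\zeta_0$.*

**Proof.** For any solution, (2.3) and (2.7) give $\dot z=-z-D$. Hence $\widehat D=D$, $u=\rho-D$ and $\dot\eta=\rho$. By (2.2) and $2\dot y=A+B$, the identity $\dot\eta=\rho$ is equivalent to (2.9).

The initial state and (2.9) determine $A$ on $(0,2)$. Suppose $A$ is known on $(0,j)$ for some $j\ge2$. Lemma 2.1 determines $y$ on $[0,j]$. The causal rule and (2.9) then determine $A$ on $(j,j+1)$. Thus $A$, $y$, $B=2\dot y-A$ and $w$ are uniquely determined, without reference to $f$, $d$ or $\zeta_0$. In turn, $D$, $u$, $z$ and $\zeta$ are unique.

Conversely, this recursion and (2.1) define a trajectory $X\in C([0,\infty);\mathbb H)$ with $\dot\eta=\rho$. The function $f(X(\cdot))$ is continuous, so $D\in L^2_{\rm loc}$. Solve $\dot z=-z-D$ with $z(0)=\zeta_0-\eta(0)$, and set $\zeta=z+\eta$ and $u=\rho-D$. Then (2.3), (2.7) and (2.8) hold. $\square$

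## 3. Controller and identifier design

We first construct a probing signal whose effect can be separated from that of a given recorded signal.

**Lemma 3.1.** *Let $I$ be a compact interval of positive length and let $V:I\to\mathbb R$ be measurable. From $I$ and $V$ one can construct $\xi$, with $\|\xi\|_{L^2(I)}\le1$, that has the following property. If $\Phi:I\times\mathbb R^2\to\mathbb R$ is continuous and $\Phi(t,V(t),\xi(t))=0$ almost everywhere, then for almost every $t\in I$,*

$$\Phi(t,V(t),\lambda)=0\qquad\text{for all }\lambda\in\mathbb R.$$

**Proof.** Fix an enumeration of the pairs $(U,\lambda)$, where $U\subset\mathbb R^2$ is an open rectangle with rational corners and $\lambda\in\mathbb Q$. Put $G(U)=\{t\in I:(t,V(t))\in U\}$. Discard the pairs with $|G(U)|=0$, and denote the remaining ones by $(U_j,\lambda_j)$, $j\ge1$. Set

$$\mu_0=1,\qquad \mu_j=\min\Big\{|G(U_j)|,\ \frac{\mu_{j-1}}{4(1+\lambda_j^2)}\Big\}.$$

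Let $G_j$ be the leftmost part of $G(U_j)$ of measure $\mu_j$, and let $E_j=G_j\setminus\bigcup_{i>j}G_i$. The sets $E_j$ are disjoint, and $|E_j|\ge\frac23\mu_j>0$. Define $\xi=\sum_j\lambda_j\mathbf 1_{E_j}$. Then $\|\xi\|_{L^2}^2\le\frac14\sum_{j\ge1}\mu_{j-1}\le\frac13$.

Almost every $t\in I$ belongs to none of the countably many null sets $G(U)$. Fix such a $t$, a rational $\lambda$, and a rational rectangle $U$ containing $(t,V(t))$. Then $(U,\lambda)=(U_j,\lambda_j)$ for some $j$. Since $|E_j|>0$, there is $t'\in E_j$ with $\Phi(t',V(t'),\lambda)=0$, and $(t',V(t'))\in U$. Shrinking $U$ gives $\Phi(t,V(t),\lambda)=0$. Continuity extends this to all real $\lambda$. $\square$

The controller works in cycles. Each cycle uses a *trial pair* $(L,m)$, for which $k\in\mathcal K_{L,m}$ may or may not hold. In the rest of this section, $\ell$ refers to the trial pair and time is counted from the start of the cycle.

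During a cycle we choose a function $b$ on $(0,10)$, with $b=0$ on $(0,2)$, and set

$$a(t)=b(t)-b(t-2),\qquad 2<t<10.\tag{3.1}$$

Let $p$, $Y$ and $V$ be the 2-periodic extensions of the restrictions of $A$, $y$ and $\dot y$ to $[0,2)$. By (2.3) and (2.9),

$$k(y,\dot y)=A=p+b\quad\text{on }(0,10),\qquad p=k(Y,V).\tag{3.2}$$

At time 2 the controller knows $Y$ and $V$, but neither $k$ nor $p$. The following four steps define $b$. Wherever they assign no value, $b=0$.

**Step 1: recording.** Put

$$R=\max_{[0,2]}|y|+\|\dot y\|_{L^2(0,2)}.$$

If $R=0$, the controller *stops*: it sets $a=0$ from time 2 onward and starts no further cycle. Otherwise it computes

$$
\begin{gathered}
P(t)=\ell(R)R+L|V(t)|,\qquad S=\|P\|_{L^2(0,2)},\qquad \gamma=14Le^{5L},\qquad W=\gamma S,\\
\Lambda=3LW\ell(3W),\qquad M=96\gamma\Lambda+(48\gamma L)^2S,\qquad \tau=S/M.
\end{gathered}\tag{3.3}
$$

Here $[-W,W]$ is the range of displacements to be explored, and $M$ is the probing amplitude. The definitions give

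$$
R\le S<W,\qquad \tau<\frac12,\qquad \frac{24LW}{M}<1,\qquad
2\Lambda+L\sqrt{SM}\le\frac{M}{24\gamma}\le\frac{M}{2L}.\tag{3.4}
$$

For the last chain, note that each of $2\Lambda$ and $L\sqrt{SM}$ is at most $M/(48\gamma)$.

**Step 2: calibration.** Set $b=M$ on $(3,3+\tau)$ and $b=-M$ on $(3+\tau,3+2\tau)$. Record the mean velocities

$$c_+=\frac{y(3+\tau)-y(3)}{\tau},\qquad c_-=\frac{y(3+2\tau)-y(3+\tau)}{\tau}.$$

If $\min\{|c_+|,|c_-|\}<M/(2L)$, omit Steps 3 and 4.

**Step 3: sweep.** Let $I_j=[t_{j-1},t_j]$, $j=1,\dots,4$, be consecutive intervals starting at $t_0=5$. Their lengths and the values of $b$ are as follows.

| Interval | Length | $b$ |
|---|---|---|
| $I_1$ | $2W/\lvert c_+\rvert$ | $M$ |
| $I_2$ | $4W/\lvert c_-\rvert$ | $-M-3P$ |
| $I_3$ | $4W/\lvert c_+\rvert$ | $M+S\xi$ |
| $I_4$ | $2W/\lvert c_-\rvert$ | $-M$ |

Here $\xi$ is the function of Lemma 3.1 for $V|_{I_3}$, extended by zero. The test in Step 2 ensures that

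$$t_4-5\le 24LW/M<1.\tag{3.5}$$

**Step 4: identification and steering.** Call $\tilde k\in\mathcal K_{L,m}$ *consistent* if

$$\tilde k(y,\dot y)-\tilde k(Y,V)=b\quad\text{a.e. on }(5,6).\tag{3.6}$$

This condition involves only data available at time 6. Check that consistent functions exist and that they all have the same restriction $\hat k$ to the strip $\Sigma=[-W,W]\times\mathbb R$. If so, put $\hat p=\hat k(Y,V)$ and check that the predictor

$$\hat k(\hat y,\dot{\hat y})=\hat p,\qquad \hat y(6)=y(6),\tag{3.7}$$

has a solution $\hat y:[6,7]\to[-W,W]$. Such a solution is unique by Lemma 2.1. If both checks succeed, set

$$y_*(t)=\hat y(7)\max\{8-t,0\},\qquad b=\hat k(y_*,\dot y_*)-\hat p\quad\text{on }(7,10).\tag{3.8}$$

The next lemma does not require the trial pair to be correct.

**Lemma 3.2.** *For every trial pair, the rule (3.1) is causal, and*

$$\|b\|_{L^2(0,10)}\le C(1+R)^{m(m+2)}R,$$

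*where $C$ depends only on $L$ and $m$.*

**Proof.** The restrictions of $b$ to $(3,4)$, $(5,6)$ and $(7,10)$ use measurements up to times 2, 4 and 6, respectively. Elsewhere $b=0$. This proves causality.

If (3.8) is used, $\hat k$ is the restriction of a member of $\mathcal K_{L,m}$. Therefore $|\hat p|\le P$ and $|\hat k(y_*,\dot y_*)|\le\ell(W)W+LW\le M$. So $|b|\le M+3P+S|\xi|$ in all cases with $R>0$, where $\xi=0$ if Step 3 is omitted. It follows that $\|b\|_{L^2(0,10)}\le4M+8S$. Finally, (3.3) gives $S\le3\ell(R)R$ and $M\le C(1+S)^mS$. $\square$

For a correct trial pair, the sweep crosses $[-W,W]$ twice and then returns well inside this interval.

**Lemma 3.3.** *Suppose that $k\in\mathcal K_{L,m}$ and $R>0$. Then Steps 3 and 4 are not omitted, and:*

1. *both $y(I_2)$ and $y(I_3)$ contain $[-W,W]$;*
2. *$-\varepsilon\dot y>2|V|$ almost everywhere on $I_2$, with $\varepsilon$ as in (2.5);*
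3. *$|y|\le W$ on $[6,7]$.*

**Proof.** By (K1) and (K2), $|p|\le P$. Also, $\int_JP\le|J|^{1/2}S$ for every interval $J$ of length at most 2. By (2.4),

$$|h(s,\alpha)-h(0,\alpha')|\le\Lambda+L|\alpha-\alpha'|\qquad(|s|\le3W).\tag{3.9}$$

Put $Q=6Le^{3L}S$, so that $2Q<W$. We have $|y(2)|\le S$ and $\int_2^5|A|\le3S+2M\tau=5S$. Hence (2.6) gives $|y|\le Q$ on $[2,5]$.

Average (3.9) over each calibration interval. The mean of $P$ there is at most $S/\sqrt\tau=\sqrt{SM}$, so

$$|c_\pm-h(0,\pm M)|\le\Lambda+L\sqrt{SM}.\tag{3.10}$$

Together with (2.5) and (3.4), this gives $\pm\varepsilon c_\pm\ge M/(2L)$. Thus the test in Step 2 is passed.

Let $\bar y$ be the continuous function on $[5,t_4]$ with $\bar y(5)=0$, slope $c_+$ on $I_1\cup I_3$, and slope $c_-$ on $I_2\cup I_4$. Its values at $t_0,\dots,t_4$ are

$$0,\quad 2\varepsilon W,\quad -2\varepsilon W,\quad 2\varepsilon W,\quad 0.$$

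On each $I_j$, the function $A$ differs from the corresponding value $\pm M$ by at most $4P+S|\xi|$. As long as $|y|\le3W$, estimates (3.9), (3.10) and (3.4) yield

$$|\dot y-\dot{\bar y}|\le\frac{M}{24\gamma}+4LP+LS|\xi|.$$

Integrating and using (3.5), we obtain

$$|y-\bar y|\le Q+LS+4LS+LS\le2Q<W.\tag{3.11}$$

Since $|\bar y|\le2W$, the function $|y|$ cannot reach $3W$. Hence (3.11) holds on all of $[5,t_4]$. Assertion 1 now follows from the intermediate value theorem.

On $I_2$ we have $A\le-M-2P$. By (2.5) and (3.9),

$$-\varepsilon\dot y\ge\frac{M+2P}{L}-\Lambda>\frac{2P}{L}\ge2|V|.$$

This is assertion 2.

Finally, $|y(t_4)|\le2Q$ and $b=0$ on $(t_4,7)$. On this interval (2.6) gives

$$|y|\le e^{2L}(2Q+2LS)\le14Le^{5L}S=W,$$

which proves assertion 3. $\square$

The crossing on $I_3$ reveals how $k$ depends on the velocity. The crossing on $I_2$ then reveals how it depends on the displacement.

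**Lemma 3.4.** *Under the assumptions of Lemma 3.3, $k$ is consistent, and every consistent function equals $k$ on $\Sigma$.*

**Proof.** Consistency of $k$ follows from (3.2). Let $\tilde k$ be consistent and put $\delta=\tilde k-k$. Then $\delta$ is continuous, $\delta(0,0)=0$, and

$$\delta(y,\dot y)=\delta(Y,V)\quad\text{a.e. on }(5,6).\tag{3.12}$$

On $[5,t_4]$ the function $Y(t)=y(t-4)$ is absolutely continuous, with derivative $V$.

On $I_3\times\mathbb R^2$ define the continuous function

$$\Phi(t,v,\lambda)=\delta\Big(y(t),\,h\big(y(t),\,k(Y(t),v)+M+S\lambda\big)\Big)-\delta(Y(t),v).$$

By (3.2) and (3.12), $\Phi(t,V(t),\xi(t))=0$ almost everywhere. Apply Lemma 3.1. Since $S>0$ and $h(y(t),\cdot)$ is onto, $\delta(y(t),\cdot)$ is constant for almost every $t\in I_3$. By continuity, this holds for every $t\in I_3$. Assertion 1 of Lemma 3.3 therefore gives

$$\delta(s,v)=c(s)\quad\text{on }\Sigma,$$

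where $c$ is continuous and $c(0)=0$.

By assertion 2, $y$ is strictly monotone on $I_2$, and

$$|Y(t)-Y(t')|\le\tfrac12|y(t)-y(t')|\qquad(t,t'\in I_2).$$

For $|s|\le W$, let $t(s)\in I_2$ be the time at which $y=s$, and put $\Theta(s)=Y(t(s))$. Since $|Y|\le R<W$, the map $\Theta$ is a contraction of $[-W,W]$ into itself. Let $s_*$ be its fixed point.

On the interval $\{t\in I_2:|y(t)|\le W\}$, identity (3.12) reads $c(y(t))=c(Y(t))$. Both sides are continuous, so this holds at every point of the interval. Hence $c=c\circ\Theta$, and

$$c(s)=\lim_{j\to\infty}c(\Theta^j(s))=c(s_*)\qquad(|s|\le W).$$

Thus $c$ is constant. As $c(0)=0$, we conclude that $\delta=0$ on $\Sigma$. $\square$

**Lemma 3.5.** *Under the assumptions of Lemma 3.3, $y$ and $A$ vanish on $(8,10)$.*

**Proof.** By Lemma 3.4, the first check in Step 4 succeeds, with $\hat k=k|_\Sigma$ and $\hat p=p$. On $(6,7)$ we have $b=0$ and $|y|\le W$, so $y$ solves (3.7). Thus the second check succeeds and $\hat y(7)=y(7)$.

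By (3.2) and (3.8),

$$k(y,\dot y)=A=k(y_*,\dot y_*)\quad\text{on }(7,10),\qquad y(7)=y_*(7).$$

Uniqueness in Lemma 2.1 gives $y=y_*$ on $[7,10]$. Since $y_*=0$ on $[8,10]$, the claim follows. $\square$

**Remark 3.1.** The irregular signal $\xi$ is unnecessary if $k$ is known to have the form $\kappa v+k_0(s)$, with $\kappa$ and $k_0$ unknown. This case includes both plants of [14] and the Duffing laws. Take $\xi=0$ and admit only candidates of this form in (3.6). Then $\delta=\delta_1v+\delta_0(s)$, and almost everywhere on $(5,6)$,

$$\delta_1(\dot y-V)=\delta_0(Y)-\delta_0(y),\qquad \kappa(\dot y-V)=b+k_0(Y)-k_0(y).$$

If $\delta_1\ne0$, then $b$ agrees almost everywhere with a continuous function. This is impossible because $b$ jumps at $t_4$. Hence $\delta_1=0$, and the contraction argument applies unchanged.

## 4. Well-posedness and finite-time stability of the closed-loop system

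Choose nondecreasing sequences $L_n\ge1$ and $m_n\ge0$, $n\ge1$. Unless the controller has stopped, the $n$th cycle starts at $T_n=8(n-1)$ and uses the trial pair $(L_n,m_n)$. It defines $a$ on $(T_n+2,T_n+10)$.

These intervals are adjacent, so we obtain a causal rule on $(2,\infty)$. The controller consists of this rule and (2.7)–(2.8). Its only design data are the two sequences.

**Theorem 4.1.** *Suppose that $k(s,v)=v-g(s,v)$ belongs to $\mathcal K_{L_N,m_N}$ for some $N$, which need not be known. Let $f:\mathbb H\to\mathbb R$ be continuous and $d\in L^2_{\rm loc}[0,\infty)$. For every $X_0=(w_0,w_1)\in\mathbb H$ and $\zeta_0\in\mathbb R$, the closed-loop system has a unique solution in the sense of Lemma 2.2. It has the following properties.*

1. *$X(t)=0$ for all $t\ge8N+1$, and $u(t)=-f(0,0)-d(t)$ for almost all such $t$. The controller stops in cycle $N+1$ at the latest.*

2. *There are $C>0$ and $\nu\ge0$, depending only on $(L_n,m_n)_{n\le N}$, such that*
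$$\sup_{t\ge0}\|X(t)\|+\|y\|_{H^1(0,\infty)}+\|\rho\|_{L^2(0,\infty)}\le C(1+\|X_0\|)^\nu\|X_0\|.\tag{4.1}$$
*If $m_N=0$, one can take $\nu=0$.*

3. *If $d\in L^\infty(0,\infty)$ or $d\in L^2(0,\infty)$, then $\zeta$ and $z$ are bounded. If $f(0,0)=0$ and $d\in L^2(0,\infty)$, they tend to zero. If $f(0,0)=0$ and $d=0$, they decay exponentially.*

**Proof.** Existence and uniqueness follow from Lemmas 2.2 and 3.2.

*Proof of 1.* Suppose the controller has not stopped in any of the first $N$ cycles. Then Lemma 3.5 applies to cycle $N$ and gives $y=0$ on $[8N,8N+2]$. So the controller stops in cycle $N+1$.

Let $n_*\le N+1$ be the cycle in which it stops. Then $y=0$ and $A=k(0,0)=0$ on $(T_{n_*},T_{n_*}+2)$, and $a=0$ afterwards. By (2.9) and Lemma 2.1, the functions $A$, $y$ and $B=2\dot y-A$ vanish after $T_{n_*}\le8N$. For $t\ge8N+1$, (2.2) gives $X(t)=0$. For almost all such $t$ we also have $\rho(t)=B(t-1)=0$, so $u=\rho-D=-F$.

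*Proof of 2.* For nonnegative quantities write $\alpha\preceq\beta$ if $\alpha\le C(1+\beta)^\nu\beta$, with constants of the kind described in the statement. This relation is transitive and is preserved by finite sums on the left. Put

$$\mathcal E_n=|y(T_n)|+\|A\|_{L^2(T_n,T_n+2)}.$$

By (2.2) and (2.9), $\mathcal E_1\preceq\|X_0\|$. Apply (2.6) with the correct pair $(L_N,m_N)$. For $J=[T_n,T_n+\theta]$ with $\theta\le10$, it gives

$$\max_J|y|+\|\dot y\|_{L^2(J)}\preceq|y(T_n)|+\|A\|_{L^2(J)}.\tag{4.2}$$

Consider a cycle $n<n_*$. Taking $\theta=2$ shows that its number $R$ satisfies $R\preceq\mathcal E_n$. By Lemma 3.2, (3.1) and (3.2),

$$\|a\|_{L^2(T_n+2,T_n+10)}+\|A\|_{L^2(T_n,T_n+10)}\preceq\mathcal E_n.$$

Now (4.2) with $\theta=10$ bounds $y$ and $\dot y$ throughout the cycle. In particular, $\mathcal E_{n+1}\preceq\mathcal E_n$.

There are at most $N$ such cycles, and all these signals vanish afterwards. Therefore

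$$\sup|y|+\|y\|_{H^1}+\|a\|_{L^2}+\|A\|_{L^2}+\|B\|_{L^2}\preceq\|X_0\|.$$

Estimate (4.1) follows from (2.2) and (2.8).

*Proof of 3.* We have $\dot z=-z-f(X(t))-d(t)-B(t-1)$. The function $f(X(\cdot))$ is continuous and equals $f(0,0)$ after time $8N+1$. The function $B$ is square integrable and has bounded support. The assertions about $z$ follow by variation of constants. They carry over to $\zeta=z+\eta$, because $\eta$ is continuous and eventually zero. $\square$

Three choices of the sequences give the following statements.

**Corollary 4.1.** *Let $f$ and $d$ be as in Theorem 4.1.*

1. *If $L_n=m_n=n$, one controller brings (1.1) to rest in finite time for every admissible $g$.*

2. *If $L_n=n$ and $m_n=0$, one controller does so for every $k\in\bigcup_L\mathcal K_{L,0}$. For each such $k$ and every $\mu>0$,*
$$\|X(t)\|\le C_{k,\mu}\,e^{-\mu t}\|X_0\|\qquad(t\ge0).$$
*This includes all laws $g=q_0s+q_1v$ with $q_1\ne1$.*

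3. *If a pair $(L,m)$ with $k\in\mathcal K_{L,m}$ is known, the choice $(L_n,m_n)=(L,m)$ gives $X(t)=0$ for $t\ge9$.*

**Proof.** In each case $k\in\mathcal K_{L_N,m_N}$ for some $N$, and $N=1$ in the third case. In the second case take $C_{k,\mu}=Ce^{\mu(8N+1)}$. $\square$

## 5. Uniform settling times and time-dependent laws

In Theorem 4.1 the settling time depends on the class containing $k$, and $g$ does not depend on time. We now show that neither restriction can be removed, even if the whole state is measured. As in [13], the unknown law is chosen step by step against the controller.

Take $f=0$, $d=0$ and $X_0=(1,0)$. Consider spring laws $w_x(0,t)=-g(t,w(0,t))$, for which

$$\dot y=g(t,y)+A,\qquad y(0)=1,\qquad A=0\ \text{ on }(0,1).\tag{5.1}$$

A *nonanticipating controller* for a family of such laws assigns to each law $g$ a control in $L^2_{\rm loc}[0,\infty)$, and hence a solution with left trace $y^g$, subject to the following condition:

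> If $\tilde g(t,y^g(t))=g(t,y^g(t))$ for almost all $t<T$, then the solutions for $g$ and $\tilde g$ coincide on $[0,T]$.

Every deterministic causal feedback that is not told the law has this property, provided that its closed-loop solutions exist and are unique on each interval $[0,T]$. Indeed, the solution for $g$ also solves the closed-loop equations for $\tilde g$ up to time $T$.

Since $X(T)$ determines $A$ on $(T,T+1)$, the two solutions then have the same $A$ on $(0,T+1)$. In this section we write $\theta_n=n/2$.

### 5.1 Dependence of the settling time on the law

**Theorem 5.1.** *Consider any nonanticipating controller for the globally Lipschitz laws $g=g(s)$ with $g(0)=0$. For every $T>0$ there are such a law and a time $t>T$ for which $w(0,t)>1$.*

**Proof.** We construct nondecreasing laws $g_n$ in this family whose closed-loop traces $y_n$ satisfy

$$y_n(\theta_{n+1})>\sigma_n:=\max_{[0,\theta_n]}y_n.\tag{5.2}$$

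This suffices because $\sigma_n\ge1$. For $g_0(s)=s$, equation (5.1) gives $y_0=e^t$ on $[0,1]$, so (5.2) holds.

Given $g_n$, put $g_{n+1}(s)=g_n(s)+K(s-\sigma_n)_+$, where $K>0$ is to be chosen. The two laws agree along $y_n$ up to time $\theta_n$. Their solutions therefore have the same $A$ on $(0,\theta_{n+2})$. On this interval the difference $\Delta=y_{n+1}-y_n$ satisfies

$$\dot\Delta=\beta(t)\Delta+K(y_n+\Delta-\sigma_n)_+,\qquad \Delta(0)=0,$$

where $\beta$ is a bounded nonnegative difference quotient of $g_n$. Hence $\Delta$ is nonnegative and nondecreasing, and

$$\Delta(\theta_{n+1})\ge K\int_{\theta_n}^{\theta_{n+1}}(y_n-\sigma_n)_+\,dt.$$

The integral is positive by (5.2) and does not depend on $K$.

Let $\mu=\max_{[0,\theta_{n+2}]}|y_n|$. Choose $K>4\mu$ so large that $\Delta(\theta_{n+1})\ge\sigma_n+\mu+1$. Then $\dot\Delta\ge K$ on $(\theta_{n+1},\theta_{n+2})$, and

$$y_{n+1}(\theta_{n+2})\ge\Delta(\theta_{n+1})+\frac K2-\mu>\Delta(\theta_{n+1})+\mu\ge\sigma_{n+1}.$$

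This is (5.2) for $n+1$. $\square$

Thus the settling time cannot be bounded independently of $L$. It can, however, grow as slowly as we wish.

**Corollary 5.1.** *Let $T:[1,\infty)\to[9,\infty)$ be nondecreasing. The following are equivalent:*

1. *there is one deterministic causal controller, with unique closed-loop solutions and no knowledge of $g$, such that $X(t)=0$ for $t\ge T(L)$, for every $L$, every $k\in\mathcal K_{L,0}$ and every initial state;*
2. *$T$ is unbounded.*

**Proof.** Each law in Theorem 5.1 has $k\in\mathcal K_{L,0}$ for some $L$. Hence 1 implies 2.

Conversely, choose $L_n\uparrow\infty$ with $T(L_n)\ge8n+9$, and take $m_n=0$. Given $L$, let $N$ be the least index with $L\le L_N$. If $N=1$, then $T(L)\ge9=8N+1$. Otherwise $T(L)\ge T(L_{N-1})\ge8N+1$. Now apply Theorem 4.1. $\square$

### 5.2 Time-dependent springs

**Theorem 5.2.** *Let $L>4$. Consider any nonanticipating controller for the laws $g(t,s)=q(t)s$, with $q$ measurable and $|q|\le L$. There is such a $q$ for which*

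$$\|X(n/2)\|\ge\tfrac12(L/4)^n\qquad(n\ge0).$$

**Proof.** We construct coefficients $q_n$ that vanish after $\theta_n$, satisfy $q_{n+1}=q_n$ on $(0,\theta_n)$, and have closed-loop traces with

$$J_n:=\int_{\theta_n}^{\theta_{n+1}}|y_n|\,dt\ge\tfrac12(L/4)^n.$$

For $q_0=0$ we have $J_0=\frac12$.

Given $q_n$, let $A_n$ be its incoming wave and let $\chi$ be the indicator of $(\theta_n,\theta_{n+1})$. On $[\theta_n,\theta_{n+2}]$ solve

$$\dot y^\pm=\pm L\chi|y^\pm|+A_n,\qquad y^\pm(\theta_n)=y_n(\theta_n).$$

Put $q^\pm=q_n\pm L\chi\operatorname{sgn}y^\pm$. These coefficients agree with $q_n$ before $\theta_n$, so their closed-loop incoming waves equal $A_n$ up to $\theta_{n+2}$. By uniqueness in (5.1), their closed-loop traces on $[\theta_n,\theta_{n+2}]$ are $y^\pm$.

On this interval $\dot y_n=A_n$. Hence $y^-\le y_n\le y^+$, and so $|y^+|+|y^-|\ge|y_n|$. For $t\in[\theta_{n+1},\theta_{n+2}]$ we obtain

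$$y^+(t)-y^-(t)=L\int_{\theta_n}^{\theta_{n+1}}\big(|y^+|+|y^-|\big)\ge LJ_n.$$

One of $|y^+|$ and $|y^-|$ therefore has integral at least $LJ_n/4$ over $[\theta_{n+1},\theta_{n+2}]$. Take the corresponding coefficient as $q_{n+1}$.

Let $q$ agree with $q_n$ on $(0,\theta_n)$ for every $n$. The solutions for $q$ and $q_n$ have the same state at time $\theta_n$. By (2.2), on $[\theta_n,\theta_{n+1}]$,

$$|y_n|\le|y_n(\theta_n)|+\int_{\theta_n}^{\theta_{n+1}}|A_n|\le2\|X(\theta_n)\|.$$

Thus $\|X(\theta_n)\|\ge J_n$. $\square$

## 6. Conclusion

The two displacement signals used in [14, 15] suffice to stabilize the string without a model of its uncontrolled end. With exact measurements and an implicit cancellation loop of the same kind as in those papers, one controller brings the state to rest in finite time for every admissible time-invariant law, despite the matched disturbance. The settling time is at most 9 when the constants in (K1)–(K3) are known. Otherwise it must depend on the law, although on the classes $\mathcal K_{L,0}$ its growth in $L$ can be made arbitrarily slow.

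We have not optimized the time 9 or the transient bound (4.1), which is large because of the sweep. Noisy measurements and laws that grow superlinearly in the velocity are not covered.

## References

1. N. Bekiaris-Liberis and M. Krstic, Compensation of wave actuator dynamics for nonlinear systems, *IEEE Trans. Automat. Control* 59 (2014).
2. D. Bresch-Pietri and M. Krstic, Output-feedback adaptive control of a wave PDE with boundary anti-damping, *Automatica* 50 (2014), 1407–1415.
3. H. Feng and B.-Z. Guo, A new active disturbance rejection control to output feedback stabilization for a one-dimensional anti-stable wave equation with disturbance, *IEEE Trans. Automat. Control* 62 (2017).
4. J. Han, From PID to active disturbance rejection control, *IEEE Trans. Ind. Electron.* 56 (2009).
5. J.-P. Humaloja and L. Paunonen, Active disturbance rejection for boundary control systems, arXiv:2607.19144.
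6. I. Karafyllis, M. Krstic and K. Chrysafi, Adaptive boundary control of constant-parameter reaction-diffusion PDEs using regulation-triggered finite-time identification, arXiv:1805.08404.
7. M. Krstic, Adaptive control of an anti-stable wave PDE, *Dyn. Contin. Discrete Impuls. Syst. Ser. A* 17 (2010).
8. M. Krstic, B.-Z. Guo, A. Balogh and A. Smyshlyaev, Output-feedback stabilization of an unstable wave equation, *Automatica* 44 (2008).
9. J.-J. Liu and J.-M. Wang, Stabilization of one-dimensional wave equation with nonlinear boundary condition subject to boundary control matched disturbance, *IEEE Trans. Automat. Control* 64 (2019), 3068–3073.
10. B. Mårtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, *Systems Control Lett.* 6 (1985).
11. Z.-D. Mei and L.-X. Tang, Stabilization for a cascaded ODE-wave equation with boundary nonlinear disturbances, arXiv:2605.10037.
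12. Z.-D. Mei and H.-C. Zhou, Output feedback exponential stabilization for a one-dimensional wave equation with control matched nonlinear disturbance, *IEEE Trans. Automat. Control* 66 (2021), 2273–2280.
13. L.-L. Xie and L. Guo, How much uncertainty can be dealt with by feedback?, *IEEE Trans. Automat. Control* 45 (2000).
14. H.-C. Zhou and G. Weiss, Output feedback exponential stabilization of a nonlinear 1-D wave equation with boundary input, arXiv:1706.02152.
15. H.-C. Zhou and G. Weiss, Output feedback exponential stabilization for one-dimensional unstable wave equations with boundary control matched disturbance, *SIAM J. Control Optim.* 56 (2018); arXiv:1706.02161.
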